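# How Long Does Learning Take in Potential Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential gradient play, with fixed stepsize, by $n$ agents who have bounded convex strategy sets and bounded, Lipschitz marginal payoffs. Over weighted potential games, with weights and dimensions unrestricted, the worst-case time to reach an $\varepsilon$-stationary profile is of exact order $\varepsilon^{-2^n}$. Over ordinal potential games with scalar strategies it is, for small $\varepsilon$, a tower of exponentials whose height is of order $n$. The upper tower bound needs only the absence of improvement cycles.

**Key words:** Potential games, ordinal potentials, gradient play, adjustment cost, improvement cycles, rate of convergence.

## 1 Introduction

Potential games [9] are a standard setting in which myopic adjustment justifies Nash equilibrium. Ermoliev and Flåm [6] showed how little that justification asks of the potential. Their convergence theorems for gradient play, and for best reply with adjustment cost, treat exact, weighted and merely *squeezing* potentials alike. They left rates of convergence aside.

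A rate can be read off from the range of the potential and its modulus of squeezing. But the players never see the potential, and when it is only ordinal their payoffs do not determine those quantities. We therefore ask: *if one knows how regular the payoffs are, and only which kind of potential exists, how long can learning take?*

It is not evident that the answer is finite. We prove that it is, and that it separates the kinds of potential very widely. Normalize the strategy sets and marginal payoffs as in Section 2, and fix the stepsize. For small $\varepsilon$, the worst-case number of rounds before sequential gradient play by $n$ agents first becomes $\varepsilon$-stationary is as follows.

| Potential | Worst-case number of rounds |
|---|---|
| exact, any dimensions | $O(n\varepsilon^{-2})$ (standard) |
| weighted, any weights and dimensions | $\Theta(\varepsilon^{-2^n})$ for fixed $n$ |
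| ordinal, scalar strategies | between towers of heights $\lfloor (n-1)/9\rfloor$ and $2n$ |

The last line is our main result. Even at a fixed accuracy, no fixed number of exponentiations of $n$ bounds the learning time. The slow games and their starting points are tailored to $n$, $\varepsilon$ and the stepsize. All of them satisfy the hypotheses of Theorem 5 in [6], so play does eventually cluster to stationary points.

The closest quantitative results that we know concern cardinal potentials. Anagnostides, Panageas, Farina and Sandholm [1] obtain $O(\varepsilon^{-2})$ rounds in finite weighted potential games, with steps and constants adapted to the potential. Anagnostides, Panageas, Patris and Sandholm [2] prove an exponential lower bound for follow-the-regularized-leader, and one doubly exponential in $n$ for fictitious play. Those procedures are slowed by their memory, whereas gradient play has none. On the ordinal side, other schemes are shown to converge in [3] and [4], under regularity assumptions on the potential. Kukushkin [7] proved that in compact continuous games without improvement cycles, suitable improvement paths approach equilibrium. We know of no earlier bound for gradient play that is uniform over such games, nor of any lower bound of tower type.

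Section 2 fixes the model, and Section 3 settles the weighted case. Section 4 bounds the learning time in all games without improvement cycles. Section 5 builds the slow games. Section 6 shows that the tower disappears if players decline to make tiny adjustments, and Section 7 lists what remains open.

## 2 The Stage Game and Its Play

Player $i\in\{1,\dots,n\}$ chooses $x_i$ from a compact convex set $X_i$ in a Euclidean space with norm $|\cdot|$. On $X=\prod_iX_i$ we use $\|x\|=\max_i|x_i|$. His payoff is $\pi_i$, and his marginal payoff is $g_i=\nabla_i\pi_i$. The game is *normalized* if

$$\operatorname{diam}X_i\le1,\qquad |g_i(x)|\le1,\qquad |g_i(x)-g_i(y)|\le\|x-y\| \tag{1}$$

for all $i,x,y$.

Let $\Delta$ denote the change caused by a unilateral move of player $i$. The move is an *improvement* if $\Delta\pi_i>0$. The game is *acyclic* if no nonempty finite sequence of improvements returns to its starting profile.

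Following [6] and [9], a function $P$ on $X$ is a *generalized ordinal potential* if $\Delta\pi_i>0\Rightarrow\Delta P>0$, and an *ordinal potential* if the converse holds too. It is *weighted* if $\Delta\pi_i=w_i\Delta P$ for constants $w_i>0$, and *exact* if all $w_i=1$. It is *squeezing* if $\Delta P\downarrow0$ forces $\max\{0,\Delta\pi_i\}\to0$. It has the *sandwich property* if $\Delta\pi_i\ge0\Rightarrow w_i\Delta P\ge\Delta\pi_i$ for constants $w_i>0$. Every game with a generalized ordinal potential is acyclic.

Fix a stepsize $\rho\in(0,1]$. In each round $t=0,1,\dots$ the players act in the order $1,\dots,n$. Facing the current profile $x$, player $i$ moves to

$$x_i^{+}=\operatorname{proj}_{X_i}\big(x_i+\rho g_i(x)\big). \tag{2}$$

The profile at the start of round $t$ is $x^t$. Our upper bounds also hold if the order changes freely from round to round. Put

$$\operatorname{gap}(x)=\max_i\max_{y_i\in X_i}\langle g_i(x),y_i-x_i\rangle,\qquad \tau(\varepsilon)=\min\{t:\operatorname{gap}(x^t)\le\varepsilon\}.$$

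A profile with gap at most $\varepsilon$ is *$\varepsilon$-stationary*. When payoffs are concave in own strategy, it is an $\varepsilon$-Nash equilibrium. Towers are defined by $\operatorname{tw}_0(a)=a$ and $\operatorname{tw}_{k+1}(a)=2^{\operatorname{tw}_k(a)}$.

Throughout, $\beta=\rho\varepsilon/2$. A round is *quiet* if none of its moves is longer than $\beta$. The following facts are standard, and inequality (3) is contained in the proof of Theorem 5 in [6].

**Proposition 1** *(Gains and quiet rounds) In a normalized game, a move (2) of length $s$ satisfies*

$$\Delta\pi_i\ge s^2/2. \tag{3}$$

*If round $t$ is quiet, then $x^{t+1}$ is $\varepsilon$-stationary.*

**Proof.** For all $y_i\in X_i$, the projection inequality gives

$$\rho\langle g_i(x),y_i-x_i^+\rangle\le\langle x_i^+-x_i,\,y_i-x_i^+\rangle\le s. \tag{4}$$

With $y_i=x_i$ the first inequality reads $\langle g_i(x),x_i^+-x_i\rangle\ge s^2/\rho$. By (1), $\Delta\pi_i\ge s^2/\rho-s^2/2$, which proves (3). In a quiet round, every profile faced lies within $\beta$ of $x^{t+1}$. So (1) and (4) yield $\operatorname{gap}(x^{t+1})\le\beta/\rho+\beta\le\varepsilon$. □

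An exact potential varies by at most $n$ over $X$. In that case Proposition 1 gives $\tau(\varepsilon)\le 8n/(\rho\varepsilon)^2+1$.

**Remark.** (Stability) Perturb the marginal payoffs of a normalized game uniformly by at most $\kappa$. Projections are nonexpansive, so one move turns a discrepancy $e$ between the two plays into at most $2e+\kappa$. Hence, over a fixed finite horizon, the perturbed profiles converge to the original ones as $\kappa\to0$. So do their gaps and the gains from unilateral deviations. □

## 3 Play under Weighted Potentials

The lower bound below prescribes a trajectory and then interpolates a payoff, as Cartis, Gould and Toint [5] did for steepest descent. We use the extension theorem of Wells [10]. Let $E$ be a finite subset of a Euclidean space, with a number $f(x)$ and a vector $G(x)$ given at each $x\in E$. Suppose that, for all $x,y\in E$,

$$f(y)\le f(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac14|x-y|^2-\tfrac14|G(x)-G(y)|^2 .$$

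Then some function on the whole space has a 1-Lipschitz gradient, and has value $f$ and gradient $G$ on $E$. In particular, it suffices that

$$|G(x)-G(y)|\le\tfrac18|x-y|,\qquad |f(y)-f(x)-\langle G(x),y-x\rangle|\le\tfrac18|x-y|^2. \tag{5}$$

**Theorem 1** *(The weight-free rate) In every normalized weighted potential game, from any starting profile,*

$$\tau(\varepsilon)\le\Big\lceil\big(8n^{5/2}/(\rho\varepsilon)\big)^{2^n}\Big\rceil .$$

*Conversely, given $n$ and $\rho$, there is $c>0$ such that, for all sufficiently small $\varepsilon$, some normalized weighted potential game and starting profile have $\tau(\varepsilon)\ge c\,\varepsilon^{-2^n}$. That game, including its weights and the dimension of one strategy set, depends on $\varepsilon$.*

**Proof.** *Upper bound.* The order of moves plays no role here, so relabel the players to have $w_1\le\dots\le w_n$. With $a=x^0$, define

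$$\Phi_k(x)=w_k\big[P(x)-P(x_{<k},a_{\ge k})\big]=\sum_{l\ge k}\frac{w_k}{w_l}\big[\pi_l(x_{\le l},a_{>l})-\pi_l(x_{<l},a_{\ge l})\big].$$

By (1), each bracket in the sum has absolute value at most 1, and it is 1-Lipschitz in $x_j$ for $j<k$. Thus $\Phi_k\le n$, and a move of length $s$ by a player $j<k$ changes $\Phi_k$ by at most $ns$. A move by $j\ge k$ raises $\Phi_k$ by $(w_k/w_j)\Delta\pi_j\ge0$. Also $\Phi_k(x^0)=0$.

Let $e_k$ be the mean squared length of the moves of player $k$ over the first $T$ rounds. By (3) and the Cauchy–Schwarz inequality,

$$e_k\le\frac{2n}{T}+2n\sum_{j<k}\sqrt{e_j}.$$

Induction gives $e_k\le16n^4T^{-2^{1-k}}$. So in some round the squared lengths sum to at most $16n^5T^{-2^{1-n}}$. When $T$ equals the asserted bound, that round is quiet.

*Lower bound.* Let $r=1/8$, $K=\lceil768/\rho^2\rceil$ and $N=\lfloor1/(256\varepsilon)\rfloor$, with $\varepsilon$ so small that $N\ge K$. Put $M_k=N^{2^{k-1}}$ and $\omega_k=\rho/M_k$, so that $\omega_k=M_k\omega_{k+1}$. Each player $k$ controls a point $z_k$ of the disc $|z_k|\le r$ in $\mathbb C=\mathbb R^2$. We shall arrange that

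$$z_k^t=re^{\mathrm i\omega_kt}\quad\text{for }0\le t\le H:=\lfloor1/(16K\omega_n^2)\rfloor. \tag{6}$$

Consider first player $n$, and write $\omega=\omega_n\le1/K$. He also controls a vector $y$ in the ball $|y|\le1/4$ of a space with orthonormal basis $b_0,\dots,b_{H+K-1}$. His intended trajectory is $\xi^t=(re^{\mathrm i\omega t},y^t)$, where

$$y^0=0,\qquad y^{t+1}-y^t=\omega K^{-1/2}(b_t+\dots+b_{t+K-1}).$$

The increments $v_t=\xi^{t+1}-\xi^t$, $0\le t\le H$, have a common length $v\le2\omega$. For $0\le s,t\le H$, let $\ell=|t-s|$ and $\ell'=\min\{\ell,K\}$. Then

$$|v_t-v_s|^2\le3\omega^2\ell'/K,\qquad \omega^2\ell\ell'/4\le|y^t-y^s|^2\le\omega^2\ell K. \tag{7}$$

Indeed, in the first expression the $y$-part contributes $2\omega^2\ell'/K$, and the $z$-part at most $(r\omega)^2\min\{\omega\ell,2\}^2\le\omega^2\ell'/K$. Further,

$$|y^t-y^s|^2=\omega^2\sum_{p,q=1}^{\ell}\max\{0,1-|p-q|/K\}.$$

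For each $p$, the sum over $q$ is at most $K$, and at least $\ell'/2$ of its terms are $\ge1/2$. This proves (7). In particular $|y^t|\le1/4$ for $t\le H$.

Prescribe $G(\xi^t)=v_t/\rho$ and $f(\xi^t)=tv^2/\rho$. By (7) and the identity $v^2-\langle v_s,v_p\rangle=|v_s-v_p|^2/2$,

$$|G(\xi^t)-G(\xi^s)|^2\le\frac{12}{K\rho^2}|\xi^t-\xi^s|^2,$$

$$|f(\xi^t)-f(\xi^s)-\langle G(\xi^s),\xi^t-\xi^s\rangle|\le\frac{3\omega^2\ell\ell'}{2K\rho}\le\frac{6}{K\rho}|\xi^t-\xi^s|^2 .$$

So (5) holds. Let $\pi_n$, a function of $x_n$ alone, be the extension. Every point of $X_n$ lies within $1/2$ of $\xi^0$, whence $|g_n|\le2\omega/\rho+1/2\le1$. Started at $\xi^0$, player $n$ follows $\xi^t$.

For $k<n$, let $\pi_k=\langle z_k,g_k\rangle$ with

$$g_k=\rho^{-1}r\,(e^{\mathrm i\omega_k}-1)\,(z_{k+1}/r)^{M_k}.$$

This is bounded by 1 and has Lipschitz constant at most $\omega_kM_k/\rho=1$. Player $k$ moves before player $k+1$, so (6) follows by induction on $t$, starting from $z_k^0=r$.

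At $x^t$, the disc component of $g_1$ is $u=\rho^{-1}(e^{\mathrm i\omega_1}-1)z_1^t$, and $\langle u,z_1^t\rangle\le0$. Comparing $z_1^t$ with $ru/|u|$ gives

$$\operatorname{gap}(x^t)\ge r|u|\ge\frac{r^2\omega_1}{2\rho}=\frac1{128N}\ge2\varepsilon\qquad(t\le H).$$

Finally, replace each $\pi_k$ by $(1-\kappa)(\pi_k+\lambda\pi_{k-1})$, where $\pi_0=0$. The strategy $x_k$ enters only $\pi_k$ and $\pi_{k-1}$, so $\sum_k\lambda^{n-k}\pi_k$ is a weighted potential of the new game. Choose $\kappa>0$ small and then $\lambda>0$ much smaller. The new game is normalized, and by stability its gaps exceed $\varepsilon$ up to time $H=\lfloor N^{2^n}/(16K\rho^2)\rfloor$. □

## 4 Play without Improvement Cycles

From now on, gains of different players cannot be compared. We use compactness instead, as in the qualitative theory [7]: long play nearly returns to an earlier profile, and we try to turn the near return into a cycle. The obstacle is that play contains arbitrarily short moves, which need not remain improvements when perturbed. Two lemmata deal with this. Both concern normalized games.

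**Lemma 1** *Let $x\to x'$ be a move of player $i$, of length $s>0$, satisfying (3). Let $y\to y'$ be a unilateral change by the same player, with $\|y-x\|$ and $\|y'-x'\|$ at most $s^2/8$. Then $y\to y'$ is an improvement.*

**Proof.** In $\pi_i(y_i',y_{-i})-\pi_i(y_i,y_{-i})$, replace successively $y_{-i}$ by $x_{-i}$, $y_i$ by $x_i$, and $y_i'$ by $x_i'$. By (1), each replacement changes the value by at most $s^2/8$. The gain is thus at least $s^2/2-3s^2/8>0$. □

**Lemma 2** *(Exact landing) Consider $L$ consecutive moves, each satisfying (3), that lead from $x$ to $x'$. Let $J$ be a nonempty set of players, each of whom makes a move of length at least $\delta\in(0,1]$. Let*

$$\eta\le\big(\delta/(16L)\big)^{2^{L+1}}.$$

*Suppose $y\in X$ has $\|y_J-x_J\|\le\eta$, and the players outside $J$ stay within $\eta$ of $y_{-J}$ during the $L$ moves. Then a nonempty sequence of improvements leads from $y$ to $(x'_J,y_{-J})$.*

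**Proof.** Put $\theta_0=\delta$ and $\theta_{l+1}=\theta_l^2/(16L)$, so that $\eta\le\theta_{L+1}$. One of the $L+1$ intervals $[\theta_{l+1},\theta_l)$, $0\le l\le L$, contains the length of no move. Fix such an $l$. Call a move *long* if its length is at least $\theta_l$, and *short* otherwise. Every member of $J$ makes a long move, and the short moves have total length at most $L\theta_{l+1}$.

Starting from $y$, imitate the play as follows. Omit all short moves and all moves by players outside $J$. When $j\in J$ makes a long move, send him to his actual destination, unless it is his last long move. In that case send him directly to $x'_j$.

The imitation ends at $(x_J',y_{-J})$. At every moment it differs from actual play by at most

$$\eta+L\theta_{l+1}\le2L\theta_{l+1}=\theta_l^2/8 .$$

By Lemma 1, all its moves are improvements. □

**Theorem 2** *(A universal bound) Suppose the game is normalized and acyclic, with strategy sets of dimension at most $d$. Let $B_0=\max\{4,n,d,\lceil2/(\rho\varepsilon)\rceil\}$. Then, from any starting profile,*

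$$\tau(\varepsilon)\le\operatorname{tw}_{2n}\big(2B_0^3\big).$$

**Proof.** Put $B_{k+1}=\operatorname{tw}_2(B_k^3)$. The *travel* of a player is the total length of his moves. We prove the following by induction on $k$.

*Claim.* Let $J$ be a set of $k$ players. If, during $B_k$ consecutive rounds, every player outside $J$ travels at most $1/B_k$, then in one of these rounds no member of $J$ moves more than $\beta$.

For $k=0$ there is nothing to prove. Assume the claim for $k$, and write $B=B_k$ and $B'=B_{k+1}$. Suppose it fails for a set $J$ of $k+1$ players and some stretch of $B'$ rounds. Set

$$\eta=(16B^4)^{-2^{B^2+1}},\qquad C=(B/\eta)^{B^2}.$$

Since $B\ge4$, we have $\log_2(BC)\le8B^3\,2^{B^2}\le2^{B^3}$. Hence $B'\ge BC\ge1/\eta$, and the stretch contains $C$ consecutive *windows* of $B$ rounds each.

In every window, every $j\in J$ makes a move of length at least $\delta=B^{-2}$. This is clear if $j$ travels more than $1/B$ there. Otherwise the induction hypothesis applies to $J\setminus\{j\}$, and gives a round in which no member of that set moves more than $\beta$. In that round $j$ must move more than $\beta$, and $\beta\ge\delta$.

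A window has $L=nB\le B^2$ moves. The players outside $J$ stay within $1/B'\le\eta$ of their positions $\bar y$ at the start of the stretch. So Lemma 2 applies to every window, with this $\eta$ and with $y_{-J}=\bar y$.

Let $u^0,\dots,u^C$ be the strategies of $J$ at the window boundaries. The set $\prod_{j\in J}X_j$ can be split into at most $\lceil\sqrt d/\eta\rceil^{nd}\le C$ cells of diameter at most $\eta$. Thus $\|u^p-u^q\|\le\eta$ for some $p<q$. Lemma 2 now provides improvement paths

$$(u^q,\bar y)\to(u^{p+1},\bar y)\to\dots\to(u^q,\bar y).$$

This contradicts acyclicity and proves the claim.

For $k=n$ the claim says that one of the first $B_n$ rounds is quiet. Finally, $2B_{k+1}^3\le\operatorname{tw}_2(2B_k^3)$, so $B_n\le\operatorname{tw}_{2n}(2B_0^3)$. □

## 5 Slow Play under Ordinal Potentials

We now show that a tower is unavoidable. Call a game *linear* if every $X_i=[0,1]$ and $\pi_i(x)=x_i\,g_i(x_{-i})$. We first build slow linear games that are acyclic, and afterwards supply potentials.

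### 5.1 Clocks

Fix a horizon $H$.

**Definition 1** *A $(T,\delta)$-clock is a normalized, acyclic, linear game, together with a starting profile, whose play satisfies*

$$\|x^t-x^{t'}\|\ge\delta\quad\text{whenever }0\le t,t'\le H\text{ and }t\not\equiv t'\pmod T .$$

A $(T,\delta)$-clock is also a $(T',\delta)$-clock for every divisor $T'$ of $T$.

The next lemma turns an exponentially faint clock into one that is easy to read. It uses three pairs of players. The members of a pair encourage each other, and each pair suppresses the preceding one. The pattern is borrowed from the cyclic competition of May and Leonard [8]. Under constant signals the pairs admit no improvement cycle, yet faint rotating signals make them oscillate with full amplitude.

**Lemma 3** *(Amplification) Let a $(3N,\delta)$-clock be given, with $0<\delta\le1$ and*

$$N\ge(4/\rho)\log_2(20/\delta). \tag{8}$$

*Adding nine players yields a $(3N,1/(4N))$-clock in which, at every $x^t$ with $t\le H$, some player can gain at least $1/(8N)$ by deviating.*

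**Proof.** *The new players.* Indices $m$ are taken modulo 3. Time $t$ belongs to *phase* $m$ if $\lfloor t/N\rfloor\equiv m$. Let $S_m$ be the set of profiles of the old game at times $t\le H$ in phase $m$. These sets are at mutual distance at least $\delta$. With $\sigma=\delta/4$, define for every old profile $w$ the *signal*

$$s_m(w)=\max\{-\sigma,\ \sigma-\operatorname{dist}(w,S_m)\}.$$

Signals are 1-Lipschitz. At any $w$ at most one of them exceeds $-\sigma$, so

$$s_0+s_1+s_2\le0\quad\text{everywhere}. \tag{9}$$

Along the old play, $s_m=\sigma$ in phase $m$, and $s_m=-\sigma$ in the other phases.

Add players with strategies $p_m,q_m,z_m\in[0,1]$, and put $A_m=\max\{p_m,q_m\}$. Their marginal payoffs are

$$g_{p_m}=\frac{q_m-2A_{m+1}+s_m}{4},\qquad g_{q_m}=\frac{p_m-2A_{m+1}+s_m}{4},\qquad g_{z_m}=\frac{\min\{1,\,12A_m-2\}}{4\rho N}.$$

Old payoffs are unchanged, and so is the old play. The new game is linear, and it is normalized because $\rho N\ge3$. Number the players so that the $z_m$ move first, the three pairs $(p_m,q_m)$ next, and the old players last.

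*Acyclicity.* Suppose there is an improvement cycle. Moves of old players would form a cycle of the old game, so there are none. The signals are therefore constant along the cycle.

If pair $m+1$ never moves, then pair $m$ plays a game with exact potential $[p_mq_m+c(p_m+q_m)]/4$ for a constant $c$. It cannot move either. Hence all three pairs move, or none does.

Suppose all do, and let $\mu_m\ge0$ be the least value of $A_m$ on the cycle. Start where $A_m=\mu_m$, and proceed to the first upward move by a member of pair $m$. There is one, since the pair moves and returns. At that moment his partner's strategy is at most $\mu_m$, and his own marginal payoff is positive. Therefore

$$\mu_m-2\mu_{m+1}+s_m>0 .$$

Summing over $m$ gives $\sum_ms_m>\sum_m\mu_m\ge0$, contrary to (9).

So no pair moves. Each $z_m$ then has constant marginal payoff and cannot cycle. The new game is acyclic.

*Motion of the pairs.* Let $h=\rho/4$. Suppose phase $m$ begins with pair $m-1$ at $(1,1)$ and the other pairs at $(0,0)$. During the phase, the following happens.

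- Pair $m+1$ has negative marginal payoffs and stays at $(0,0)$.

- Pair $m$ has positive marginal payoffs and never descends. In one round, $a=\min\{p_m,q_m\}$ rises to at least $\min\{1,a+h(a+\sigma)\}$. Since $1+h\ge2^h$ and $1+1/\sigma\le5/\delta$, the pair reaches $(1,1)$ within $\lceil h^{-1}\log_2(5/\delta)\rceil$ rounds.

- Pair $m-1$ never ascends. Indeed, up to a first upward move, the mover's marginal payoff would be nonincreasing. It would thus have been positive throughout, leaving him at 1, from where he cannot ascend. The pair stays at $(1,1)$ as long as $A_m\le3/8$, because $\sigma\le1/4$. Once $A_m=1$, its marginal payoffs are at most $-1/4$, and it reaches $(0,0)$ within $\lceil1/h\rceil$ further rounds.

By (8), these two durations add up to at most $N$. So the phase ends with pair $m$ at $(1,1)$ and the others at $(0,0)$, as required for the next phase. Starting from such a position at $t=0$, the pairs follow an exactly $3N$-periodic orbit up to time $H$. On this orbit:

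(a) $A_m$ is nondecreasing in phase $m$, nonincreasing in phase $m+1$, and zero in phase $m+2$;

(b) at every time, some $A_m$ exceeds $3/8$.

*Reading the time.* Suppose $z_m=0$ when phase $m$ begins. It rises by at most $1/(4N)$ per round, so it stays at most $1/2$ through phases $m$ and $m+1$. In phase $m+2$ it falls by $1/(2N)$ per round until it is back at 0. Thus $z_m$ also has a $3N$-periodic orbit, and we start it on that orbit.

Consider one period beginning with phase $m$. By (a), the times at which $A_m\ge1/4$ form an interval. On that interval $z_m$ rises by exactly $1/(4N)$ per round.

Now suppose $\|x^t-x^{t'}\|<1/(4N)$, which is at most $1/8$. By (b), some $A_m$ exceeds $3/8$ at time $t$, and hence exceeds $1/4$ at time $t'$. Modulo $3N$, both times lie in the interval just described. Their values of $z_m$ differ by less than $1/(4N)$, so $t\equiv t'\pmod{3N}$. This is the clock property.

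Finally, by (b), at every time some $z_m\le1/2$ has marginal payoff $1/(4\rho N)$. Moving it to 1 gains at least $1/(8N)$. □

### 5.2 From Acyclicity to Potentials

A small change of payoffs equips an acyclic linear game with a very regular potential.

**Lemma 4** *(Polynomial potentials) Let a normalized, acyclic, linear game and $\kappa\in(0,1)$ be given. There are a polynomial $P$ and two normalized games on $[0,1]^n$, with marginal payoffs uniformly within $3\kappa$ of the given ones, such that*

*(i) the first game is linear and has $P$ as a squeezing generalized ordinal potential;*

*(ii) the second has $P$ as an ordinal potential with the sandwich property.*

**Proof.** Restrict the game to the grid $\{0,1/K,\dots,1\}^n$. As usual for finite acyclic games, let $P_0(v)$ be the length of a longest improvement path in the grid that ends at $v$. Then $0\le P_0\le(K+1)^n$, and every improvement in the grid raises $P_0$ by at least 1.

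Let $P$ be the Bernstein polynomial of $P_0$. That is, $P(x)=\mathbb E\,P_0(V)$, where the $KV_j$ are independent binomial variables with parameters $(K,x_j)$. With $e_i$ the $i$-th unit vector,

$$\partial_iP(x)=K\,\mathbb E\big[P_0(V'+e_i/K)-P_0(V')\big],$$

where $V'$ is like $V$ except that $KV_i'$ has parameters $(K-1,x_i)$.

By Hoeffding's inequality, $\|V'_{-i}-x_{-i}\|<\kappa$ except with probability at most $\alpha=2ne^{-2K\kappa^2}$. On that event, $g_i(x_{-i})\ge\kappa$ implies $g_i(V'_{-i})>0$, so the bracket is at least 1. Hence, for $K$ large,

$$g_i(x_{-i})\ge\kappa\ \Longrightarrow\ \partial_iP(x)\ge K\big[1-\alpha-\alpha(K+1)^n\big]\ge1 .$$

In the same way, $g_i(x_{-i})\le-\kappa$ implies $\partial_iP(x)\le-1$.

For (i), take $\pi_i'=x_ig_i'$ with $g_i'=\operatorname{sign}(g_i)\max\{|g_i|-\kappa,0\}$. This game is normalized. An improvement requires $|g_i|>\kappa$ and goes in the direction of $g_i$, which is constant along the move. Therefore

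$$\Delta\pi_i'>0\ \Longrightarrow\ \Delta P\ge|\Delta x_i|\ge\Delta\pi_i' . \tag{10}$$

This proves (i).

For (ii), take $\pi_i''=(1-\kappa)\pi_i'+\lambda P$. Choose $\lambda>0$ so small that each $\lambda\partial_iP$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. The game is then normalized. If $\Delta\pi_i'\ne0$, then (10), applied to the move or its reverse, shows that $\Delta\pi_i'$ and $\Delta P$ have the same sign. If $\Delta\pi_i'=0$, then $\Delta\pi_i''=\lambda\Delta P$. So $P$ is an ordinal potential. Moreover, $\Delta\pi_i''\ge0$ implies $\Delta P\ge0$, and then $\Delta\pi_i''\le(1+\lambda)\Delta P$ by (10). □

**Theorem 3** *(Learning can take a tower of rounds) For each $\rho\in(0,1]$ there is $\varepsilon_0>0$ with the following property. For all $n\ge10$ and $0<\varepsilon\le\varepsilon_0$, some normalized game on $[0,1]^n$ and some starting profile have $x^t$ neither $\varepsilon$-stationary nor an $\varepsilon$-Nash equilibrium for any*

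$$t\le\operatorname{tw}_{\lfloor(n-1)/9\rfloor}\Big(\frac{\rho}{300\,\varepsilon}\Big).$$

*The game can be chosen of either of two kinds:*

*(i) linear, with a polynomial, squeezing, generalized ordinal potential;*

*(ii) with a polynomial ordinal potential that has the sandwich property.*

**Proof.** Let $k=\lfloor(n-1)/9\rfloor$ and $M=\lceil8/\rho\rceil$. Let $a_1$ be the largest power of two not exceeding $1/(16M\varepsilon)$. Then $a_1\ge\rho/(300\varepsilon)$. Choose $\varepsilon_0$ so small that $a_1\ge\log_2(80M)$. Put

$$a_{j+1}=2^{a_j},\qquad N_j=Ma_j,\qquad H=4N_{k+1}\ge\operatorname{tw}_k(a_1).$$

Each $N_j$ divides $N_{j+1}$.

A single player with constant marginal payoff $1/(\rho H)$, started at 0, plays $x^t=t/H$. He forms a $(3N_{k+1},1/(4N_{k+1}))$-clock.

Suppose we have a $(3N_{j+1},1/(4N_{j+1}))$-clock. It is also a $(3N_j,\delta)$-clock with $\delta=1/(4N_{j+1})$, and

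$$\frac4\rho\log_2\frac{20}{\delta}=\frac4\rho\big(\log_2(80M)+a_j\big)\le\frac8\rho\,a_j\le N_j .$$

So Lemma 3 yields a $(3N_j,1/(4N_j))$-clock with nine more players.

Do this for $j=k,\dots,1$, and add players with zero payoffs until there are $n$. In the resulting acyclic linear game, at every $t\le H$ some player can gain at least $1/(8N_1)\ge2\varepsilon$. By linearity, the gap is at least $2\varepsilon$ as well. Apply Lemma 4 with $\kappa$ so small that, by stability, these gains and gaps remain above $\varepsilon$. □

Part (ii) should be compared with Theorem 1. The sandwich property keeps one of the two inequalities that define a weighted potential. Dropping the other raises the weight-free learning time from a power of $1/\varepsilon$ to a tower.

**Corollary 1** *(Best reply with quadratic adjustment cost) Theorem 2 and Theorem 3(i) remain true if (2) is replaced by the following rule from Section 5 of [6]:*

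$$x_i^+\in\arg\max_{y_i\in X_i}\big\{\pi_i(y_i,x_{-i})-|y_i-x_i|^2/(2\rho)\big\}.$$

**Proof.** Comparison with $y_i=x_i$ gives (3). The first-order condition gives (4), with $g_i$ evaluated after the move. So Proposition 1 holds, and the proof of Theorem 2 used nothing else about the rule. In linear games the rule coincides with (2). □

## 6 Lazy Play

The slow games depend on players who act on minute incentives. Suppose instead that a player makes the move (2) only when its length exceeds $\beta$, and otherwise stays put. Such laziness is a familiar device; a payoff-based version is used in [2]. Here it removes the tower.

**Proposition 2** *(Lazy gradient play) In a normalized acyclic game with strategy sets of dimension at most $d$, lazy play satisfies*

$$\tau(\varepsilon)\le\big\lceil32\sqrt d/(\rho\varepsilon)^2\big\rceil^{nd}.$$

**Proof.** Split each $X_i$ into at most $\lceil8\sqrt d/\beta^2\rceil^d$ cells of diameter at most $\beta^2/8$, and choose a representative in each cell. By Lemma 1, replacing strategies by their representatives turns every executed move into an improvement. By acyclicity, no profile of representatives recurs along this improvement path. So the number of executed moves is less than the stated bound, and within that many rounds there is one in which nobody moves.

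At the profile of that round, every move (2) would have length at most $\beta$. By (1) and (4), the gap there is at most $\beta/\rho+\beta\le\varepsilon$. □

## 7 Concluding Remarks

Under (1), squeezing is not needed for gradient play to *visit* approximately stationary profiles within a time known in advance. Nor does its mere presence prevent that time from being a tower. A useful guarantee requires quantitative information on the potential, further structure such as weights, or a change in behavior such as laziness.

Three matters remain open. We have not closed the gap between the heights $\lfloor(n-1)/9\rfloor$ and $2n$. Theorem 3 offers payoffs concave in own strategy in (i), and a two-sided ordinal potential in (ii), but we have not obtained both in one game. Finally, the marginal payoffs in that theorem are not multilinear in the rivals' strategies, so it says nothing about mixed extensions of finite games.
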